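# Long blocks can save a polynomial factor in broadcasting with side information

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender holds one block of $t$ bits for each vertex of a graph. Every vertex has to recover its own block from a common broadcast and the blocks of its neighbors. Let $\beta_t$ be the length of the shortest such broadcast, linear or not, and let $\beta=\lim\beta_t/t$ be the broadcast rate. Alon, Hassidim, Lubetzky, Stav and Weinstein showed, in a more general model, that $\beta_1/\beta$ can be logarithmic in the number of blocks.

We show that this ratio can be polynomial, already for undirected graphs. For every fixed $\varepsilon>0$ and all large $N$, we construct a graph on polynomially many vertices in which blocks of one bit require a broadcast of $N$ bits, while blocks of $N$ bits require at most $N^{1+\varepsilon}$. More generally, every nondecreasing subadditive function $f$ on $\{1,\dots,N\}$ with $f(t)\ge t$ and $f(1)\le N$ agrees, up to a factor $N^\varepsilon$, with the function $t\mapsto\beta_t$ of a graph whose size is polynomial in $N$. We also construct graphs on $n$ vertices with $\beta=2+o(1)$ and $\beta_1\ge\exp((\log n)^{\Omega(1)})$.

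The proofs combine entropy inequalities, a Fourier estimate, and the sampling properties of idempotent matrices over finite fields.

## 1 Introduction

In the Index Coding problem of Birk and Kol [4], a sender serves many receivers over one broadcast channel, and each receiver already has part of the data. We describe an instance by an undirected graph $G$ on $n$ vertices. The sender holds a block $x_u\in\{0,1\}^t$ for each vertex $u$. Receiver $u$ wants $x_u$, and knows $x_v$ for every $v$ in its neighborhood $\mathcal N(u)$. Let $\beta_t(G)$ be the least number of bits in a broadcast from which all receivers can always decode. The encoder and the decoders may be arbitrary functions.

As a function of $t$, the quantity $\beta_t(G)$ is nondecreasing, subadditive and at least $t$. Alon, Hassidim, Lubetzky, Stav and Weinstein [1] set out to understand how it can behave. They introduced the two limits
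$$\beta(G)=\lim_{t\to\infty}\frac{\beta_t(G)}{t}=\inf_t\frac{\beta_t(G)}t,\qquad \beta^*(G)=\lim_{m\to\infty}\frac{\beta_1(m\cdot G)}{m},$$
where $m\cdot G$ is the disjoint union of $m$ copies of $G$. The first is the cost per bit for long blocks. The second is the cost per copy when many independent networks with one-bit blocks are served together. They proved that $\beta\le\beta^*\le\beta_1$, and that an optimal code for one-bit blocks has at most $\lceil 2^{\beta^*}n\ln2\rceil$ codewords [1, Theorem 1.1]. Thus, with logarithms to base 2,
$$\beta(G)\le\beta^*(G)\le\beta_1(G)\le\beta^*(G)+\log n+2. \tag{1}$$

So joining independent networks saves at most a logarithmic number of bits per copy. No comparable limit is known for long blocks. In a model where several receivers may want the same block, the authors of [1] gave instances with $\beta=2$ and $\beta_1=\log(n+1)$. We are not aware of any published example in which $\beta_1/\beta$ is more than logarithmic in $n$.

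Two standard tools cannot give one. Shannon inequalities alone yield the same lower bound on $\beta_t/t$ for every $t$. Fractional clique covers, the usual way to exploit long blocks, can be rounded to one-bit codes at the loss of a factor $O(\log n)$.

### 1.1 Our Results

Our first theorem shows that sending one bit to each receiver can cost almost as much as sending polynomially many.

**Theorem 1.1.** *For every $\varepsilon>0$ there is a constant $C$ such that, for every sufficiently large integer $N$, there is an explicit undirected graph $G$ on at most $N^C$ vertices with*
$$\beta_N(G)\le N^{1+\varepsilon}\qquad\text{and}\qquad \beta_1(G)\ge\beta^*(G)\ge N .$$
*Moreover, there is a distribution on the vertices $u$ of $G$ with the following property. If $X$ is a uniformly random input with one-bit blocks, and $Y$ is any $N$-bit function of $X$, then $\mathbb E_u\, I(X_u;Y\mid X_{\mathcal N(u)})\le N^{-2}$.*

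In particular $\beta(G)\le N^\varepsilon$. Hence $\beta^*/\beta\ge n^{c}$ on an infinite family of graphs, for an absolute constant $c>0$, and no polynomial in $\beta$ and $\log n$ bounds $\beta^*$. Since always $\beta_1\le\beta_N$, the relation between the two block lengths is extremal up to the factor $N^\varepsilon$. The last assertion describes a sharp transition. With $N$ bits a typical receiver learns almost nothing about a single bit, and with $N^{1+\varepsilon}$ bits every receiver can learn $N$ bits.

The next theorem describes the possible behaviors of $\beta_t$ on the polynomial scale. The three elementary restrictions listed above turn out to be the only ones.

**Theorem 1.2.** *For every $\varepsilon>0$ there is a constant $C$ such that the following holds for all sufficiently large $N$. Let $f:\{1,\dots,N\}\to\mathbb R$ be nondecreasing and subadditive, with $f(1)\le N$ and $f(t)\ge t$ for all $t$. Then there is an undirected graph $G$ on at most $N^C$ vertices such that*
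$$f(t)\le\beta_t(G)\le N^\varepsilon f(t)\qquad\text{for all }1\le t\le N .$$

For example, the cost per bit may decay like $t^{-1/2}$ throughout this range. It may also stay level for a long time and then drop by a polynomial factor, and do so any fixed number of times.

The rate in Theorem 1.1 grows with $N$. Our third theorem keeps it close to 2, which is the smallest possible rate for a graph that is not complete.

**Theorem 1.3.** *For every sufficiently large integer $s$ there is an explicit undirected graph $G$ on $2^{O(s^{33})}$ vertices with*
$$\beta(G)\le2+O(1/s)\qquad\text{and}\qquad\beta_1(G)\ge\beta^*(G)\ge2^s .$$

In terms of the number of vertices, $\beta=2+o(1)$ while $\beta^*\ge\exp(\Omega(\log^{1/33}n))$. We have not optimized the constant 33. It cannot be replaced by a constant smaller than 2 (Remark 4.2).

In our graphs every vertex is assigned a subspace of large dimension, and this is what makes long blocks cheap. The lower bounds have three steps.

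1. By submodularity, a short code must give receivers a little information about certain other blocks, whose subspaces meet their own only in tiny pieces.
2. These pieces can be rotated freely. So any non-negligible set of them contains a very large family of mutually orthogonal ones.
3. A Fourier estimate shows that each member of such a family costs the sender a whole bit, even though it carries far less than a bit of information.

The third step is the one that distinguishes short blocks from long ones.

### 1.2 Related Work

Bar-Yossef, Birk, Jayram and Kol [3] characterized optimal scalar linear index codes by the minrank. Lubetzky and Stav [14] showed that non-linear codes can be shorter by a factor $n^{1-\varepsilon}$. A lower bound for linear codes therefore gives little information about $\beta_1$.

Blasiak, Kleinberg and Lubetzky [5] studied $\beta$ through linear programs, and obtained graphs in which $\beta_1/\beta$ approaches $3/2$. They also gave graphs with $\beta=3$ and polynomial fractional clique-cover number. Since $\beta_1(G)\ge\log\chi(\overline G)$ (see [12]), the latter have $\beta_1/\beta=\Omega(\log n)$. In [6] they separated $\beta$ polynomially from the independence number and from the best linear rate. Those separations do not concern the block length. Haviv [9] used topological methods to obtain logarithmic gaps between the orthogonality dimension and a fractional version of it.

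Very large alphabets can be needed to solve a network coding problem exactly [13], and deciding whether $\beta$ is below a given integer was recently shown to be undecidable [16]. These results are about exact thresholds, whereas ours are about large multiplicative losses. By the reduction described in [1], our theorems also apply to networks with a single edge of finite capacity.

Several of our tools have earlier sources.

- The linear codes of Lemma 3.1 are those behind the fractional Haemers bound, due to Blasiak and studied by Bukh and Cox [7]. Their unitary analogue is the projective rank [15].
- Lemma 2.1 is an entropy counterpart of the fact that a matrix of low rank with a nonzero diagonal has many nonzero entries (see [8]).
- Our clashing pairs play the role of the induced matchings in Ruzsa–Szemerédi graphs (see [2]).
- The use of random subspaces as samplers is familiar from direct product testing [10].
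- The set $\Phi$ in Section 4.1 is a variant of the rate-3 graphs of [5]. The majority construction in Section 4.3 adapts the Hamming ball used in [1] to bound a fractional chromatic number.

## 2 Lower bounds for arbitrary codes

Let $U$ be a finite set with a symmetric relation $\perp$, called *conflict*. An element may conflict with itself. Put $T(u)=\{v\in U:v\perp u\}$. If no element of $V\subseteq U$ conflicts with itself, let $G(V)$ be the graph on $V$ in which distinct vertices are adjacent when they do not conflict. Every graph arises in this way.

Throughout this section, $X=(X_u)_{u\in U}$ consists of independent uniform $t$-bit blocks. Also $Y$ is a function of $X$ with at most $2^k$ values, where $k\ge1$ is real. Define
$$\rho(S)=H(Y\mid X_{U\setminus S}),\qquad \rho(S'\mid S)=\rho(S\cup S')-\rho(S).$$
The function $\rho$ is monotone, with $\rho(\emptyset)=0$ and $\rho(U)\le k$. It is submodular, since $\rho(S)=H(Y,X_{U\setminus S})-t|U\setminus S|$.

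For a pair $(u,v)\in U^2$ let
$$w(u,v)=\rho(v\mid T(u)).$$
This is zero when $u\perp v$. Otherwise, writing $O=U\setminus(T(u)\cup\{v\})$, we have
$$w(u,v)=I(X_v;Y\mid X_O)=t-H(X_v\mid Y,X_O). \tag{2}$$
Thus $0\le w\le\min(t,k)$. If $Y$ depends only on $X_V$ and $u\in V$, then $w(u,u)=I(X_u;Y\mid X_{\mathcal N(u)})$, with the neighborhood taken in $G(V)$. This equals $t$ when $Y$ is a code for $G(V)$.

### 2.1 Moving information away from the diagonal

**Definition 1 (Resampling).** Let $(u,v)$ be a random pair and let $W$ be a random variable on the same finite probability space. Draw $W$, and then draw $u'$ and $v'$ independently from the conditional laws of $u$ and of $v$ given $W$. We say that $(u',v')$ is obtained by *resampling* $(u,v)$ over $W$.

**Lemma 2.1.** *If $(u',v')$ is obtained by resampling $(u,v)$, then*
$$\frac{\mathbb E\,w(u',v')}{2k}\ge\left(\frac{\mathbb E\,w(u,v)}{2k}\right)^2 .$$

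*Proof.* By convexity of the square, it suffices to treat a constant $W$. Put $a=\mathbb E\,w(u,v)$ and $a'=\mathbb E\,w(u',v')$, and assume $a>0$. Take $r=\lceil2k/a\rceil\ge2$ independent copies $(u_i,v_i)$ of $(u,v)$, and let $S_i=\{v_1,\dots,v_{i-1}\}$. Monotonicity and submodularity give
$$w(u_i,v_i)\le\rho(S_i\mid T(u_i))+\rho(v_i\mid S_i\cup T(u_i))\le\sum_{j<i}w(u_i,v_j)+\rho(v_i\mid S_i).$$
The terms $\rho(v_i\mid S_i)$ add up to at most $k$. Summing over $i$ and taking expectations yields $ra\le\binom r2a'+k$. As $k\le ra/2$, we get $a'\ge a/(r-1)\ge a^2/(2k)$. ∎

### 2.2 Small amounts of information cost whole bits

**Definition 2 (Boxes).** Two pairs $(u,v)$ and $(u',v')$, not necessarily distinct, *clash* if $u\perp v'$ and $u'\perp v$. A *$\delta$-box* is a probability distribution on pairs which gives mass at most $\delta$ to every set of pairs that contains no clash. Two boxes *clash* if every pair in the support of one clashes with every pair in the support of the other.

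**Proposition 2.2.** *Let $\nu$ be a distribution on pairs. Let $0<\mu<1$, $M\ge1$ and $\delta\le\mu^3/(8M)$, and let $m\ge k$ be an integer. Suppose that $\mathcal F$ is a collection of at most $M^m$ sequences $(\mathcal B_1,\dots,\mathcal B_m)$ of pairwise clashing $\delta$-boxes, with the following property:*

$(*)$ *For every $g:U^2\to[-1,1]$ with $\mathbb E_\nu\, g\ge\mu$, some sequence in $\mathcal F$ satisfies $\mathbb E_{\mathcal B_i}\,g\ge\mu/2$ for all $i$.*

*Then $\mathbb E_\nu\, w\le4t\mu$.*

*Proof.* We first replace information by a bounded test function. For every pair $e=(u,v)$ we define $g_e(x,y)\in[-1,1]$ so that:

(a) $g_e(x,y)$ does not depend on $x_{T(u)}$;

(b) its average over $x_v$ is zero, whatever the values of the other arguments;

(c) $w(e)\le2t\,\mathbb E\,g_e(X,Y)$.

If $u\perp v$, take $g_e=0$. Otherwise let $O$ be as in (2), and let $\pi$ be the law of $X_v$ given $X_O=x_O$ and $Y=y$. If this event is impossible, let $\pi$ be uniform. Put $A=\{z:\pi(z)>2^{-t}\}$ and
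$$g_e(x,y)=\mathbf 1[x_v\in A]-2^{-t}|A| .$$
Properties (a) and (b) are immediate. The function $(\log\phi)/(1-1/\phi)$ is increasing for $\phi>1$, so $\log\phi\le2t(1-1/\phi)$ for $1\le\phi\le2^t$. By (2),
$$w(e)=\mathbb E\sum_z\pi(z)\log(2^t\pi(z))\le2t\,\mathbb E\sum_{z\in A}(\pi(z)-2^{-t})=2t\,\mathbb E\,g_e(X,Y),$$
which is (c).

Now fix $y$ and a sequence in $\mathcal F$, and put $\psi_i(x)=\mathbb E_{e\sim\mathcal B_i}\,g_e(x,y)$. We claim that
$$\Pr\big[\psi_i(X)\ge\mu/2\text{ for all }i\big]\le(4\delta/\mu^2)^m. \tag{3}$$

Let $S_i$ be the set of all $v$ such that $\mathcal B_i$ has in its support a pair $(u,v)$ with $u\not\perp v$. Since the boxes clash, the sets $S_i$ are disjoint, and by (a) the function $\psi_i$ does not depend on $x_{S_j}$ for $j\ne i$. Fix all blocks outside $\bigcup_i S_i$. Then $\psi_i$ is a function of $x_{S_i}$ alone, so $\psi_1(X),\dots,\psi_m(X)$ become independent.

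For $e$ in the support of $\mathcal B_i$, expand the restricted function $g_e$ in the characters $\chi$ of $(\mathbb Z_2^t)^{S_i}$. If $e=(u,v)$ and $\hat g_e(\chi)\ne0$, then $\chi$ is nontrivial on block $v$ by (b), and trivial on all blocks in $T(u)$ by (a). Hence, for each $\chi$, the set $\{e:\hat g_e(\chi)\ne0\}$ contains no clash, and has mass at most $\delta$. By Cauchy–Schwarz and Parseval,
$$\mathbb E\,\psi_i^2=\sum_\chi\big(\mathbb E_{e\sim\mathcal B_i}\,\hat g_e(\chi)\big)^2\le\delta\sum_\chi\mathbb E_{e\sim\mathcal B_i}\,\hat g_e(\chi)^2\le\delta .$$
Markov's inequality and independence now give (3).

Finally, let $\psi(x,y)=\mathbb E_{e\sim\nu}\,g_e(x,y)$. By $(*)$ and (3), every fixed $y$ satisfies
$$\Pr[\psi(X,y)\ge\mu]\le(4M\delta/\mu^2)^m\le(\mu/2)^m .$$
A union bound over the at most $2^k$ values of $Y$ shows that $\Pr[\psi(X,Y)\ge\mu]\le\mu$. Therefore $\mathbb E\,\psi(X,Y)\le2\mu$, and (c) completes the proof. ∎

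## 3 Orthogonal idempotents

All fields below are finite and of characteristic 2. A square matrix $P$ is *idempotent* if $P^2=P$. Two idempotents $P,P'$ are *orthogonal* if $PP'=P'P=0$. Their sum is then an idempotent, and the ranks add. Only the zero idempotent is orthogonal to itself.

**Lemma 3.1.** *Suppose that each $u\in V$ is assigned a $D\times D$ idempotent $\Pi_u$ over $\mathbb F_q$, of rank at least $d>0$, and that $\Pi_u\Pi_v=0$ whenever $u\perp v$. Then $\beta_t(G(V))\le D\log q$ for every $t\le\lceil d\rceil\log q$. In particular $\beta(G(V))\le D/d$.*

*Proof.* Represent $x_u$ by a vector $y_u$ in the image of $\Pi_u$, and broadcast $y=\sum_u y_u$. Receiver $u$ recovers $y_u$ from $\Pi_uy=y_u+\sum_{v\in\mathcal N(u)}\Pi_uy_v$. ∎

### 3.1 Sampling

For an idempotent $Z$ over $\mathbb F_q$, let $\mathcal I_j(Z)$ be the set of idempotents $P$ of rank $j$ with $PZ=ZP=P$. These correspond to the idempotent operators of rank $j$ on the image of $Z$. They form a single conjugacy class under the general linear group of that image.

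**Lemma 3.2.** *Let $2j\le d\le\operatorname{rank}Z$. Choose $E$ uniformly in $\mathcal I_d(Z)$, and then choose $P_1,P_2$ independently and uniformly in $\mathcal I_j(E)$. The law of $(P_1,P_2)$ is within total variation distance $16/q$ of the uniform law on $\mathcal I_j(Z)^2$.*

*Proof.* We may assume that $j\ge1$, that $q>16$, and that $Z$ is the $m\times m$ identity matrix.

For $r\ge2j$, choose independent uniform matrices $A_1,A_2$ of size $j\times r$ and $B_1,B_2$ of size $r\times j$. Conditioned on both $A_iB_i$ being invertible, the matrices $B_i(A_iB_i)^{-1}A_i$ are two independent uniform idempotents of rank $j$. Indeed, they are independent and each law is invariant under conjugation.

Let $A$ be the $2j\times r$ matrix with row blocks $A_1,A_2$, and let $B=(B_1\ B_2)$. Let $\mathcal M$ be the set of invertible $2j\times2j$ matrices whose two diagonal $j\times j$ blocks are invertible. The matrix $B$ has full column rank except with probability at most $1/(q-1)$, and in that case $AB$ is uniform. A uniform square matrix is singular with probability at most $1/(q-1)$. Hence the event $AB\in\mathcal M$ has probability at least $1-4/(q-1)$, and conditioned on it $AB$ is uniform in $\mathcal M$.

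Let $\lambda_r$ be the law of the two idempotents conditioned on this event. It is within distance $4/(q-1)$ of uniform.

If $AB=M$ is invertible, then $\mathbb F_q^r=\operatorname{im}B\oplus\ker A$. After a change of basis, $A=(M\ \ 0)$ and $B$ is the inclusion of the first $2j$ coordinates. So $\lambda_r$ has the following description. Choose $M$ uniformly in $\mathcal M$, form two $2j\times2j$ idempotents that depend only on $M$, pad them with zeros, and conjugate both by a uniform element of $GL_r(\mathbb F_q)$.

Consider the operation that pads two $d\times d$ matrices with zeros and conjugates both by a uniform element of $GL_m(\mathbb F_q)$. It takes $\lambda_d$ to $\lambda_m$. It takes two independent uniform idempotents of rank $j$ to $(P_1,P_2)$. The required distance is therefore at most $8/(q-1)\le16/q$. ∎

In what follows, the terms of a sequence need not be distinct. This matters only when idempotents of rank zero occur.

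**Corollary 3.3.** *Let $\Gamma=\prod_{\ell=1}^L\mathcal I_{j_\ell}(Z_\ell)$, where $2j_\ell\le d\le\operatorname{rank}Z_\ell$ for all $\ell$.*

*(i) Let $g:\Gamma\to[-1,1]$, and choose the $E_\ell\in\mathcal I_d(Z_\ell)$ independently and uniformly. The average of $g$ over $\prod_\ell\mathcal I_{j_\ell}(E_\ell)$ has expectation $\mathbb E_\Gamma\, g$ and variance at most $32L/q$.*

*(ii) If $\operatorname{rank}Z_\ell\ge Kd$ for all $\ell$, then every subset of $\Gamma$ of density greater than $\sqrt{32KL/q}$ contains a sequence of $K$ elements, any two of which are orthogonal in every coordinate.*

*Proof.* The expectation in (i) follows from invariance under conjugation. The second moment is $\mathbb E\,g(P)g(P')$, where $P,P'$ are independent uniform points of the random subproduct. By Lemma 3.2, the law of $(P,P')$ is within distance $16L/q$ of the uniform law on $\Gamma^2$. This gives the bound on the variance.

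For (ii), choose for each $\ell$ a uniformly random sequence $E_{\ell,1},\dots,E_{\ell,K}$ of pairwise orthogonal members of $\mathcal I_d(Z_\ell)$. Each term is uniform in $\mathcal I_d(Z_\ell)$. By (i) and Chebyshev's inequality, a set of density $\theta$ misses $\prod_\ell\mathcal I_{j_\ell}(E_{\ell,c})$ with probability at most $32L/(q\theta^2)<1/K$. So for some choice the set meets all $K$ subproducts, and we take one point from each. ∎

If orthogonality in just one coordinate is enough, much longer sequences exist.

**Lemma 3.4.** *Let $\Gamma_1,\dots,\Gamma_L$ be finite sets of idempotents, and let $0<\theta\le1$. Suppose that every subset of $\Gamma_\ell$ of density at least $\theta$ contains a sequence of $K$ pairwise orthogonal elements. Let $z\ge0$ be an integer. Then every $S\subseteq\prod_\ell\Gamma_\ell$ of density greater than $2^L\theta^{z+1}$ contains a sequence of at least $K^{L-z}$ elements, any two of which are orthogonal in some coordinate.*

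*Proof.* We use induction on $L$. If $L\le z$, a single element suffices. Otherwise consider the fibers of $S$ over the points of $\Gamma_1$.

If some fiber has density greater than $2^{L-1}\theta^z$, then $z\ge1$. We apply the induction hypothesis to this fiber, with $z-1$ in place of $z$.

If there is no such fiber, then at least a $\theta$ fraction of the fibers have density greater than $2^{L-1}\theta^{z+1}$. Otherwise the density of $S$ would be at most $2^{L-1}\theta^{z+1}+\theta\cdot2^{L-1}\theta^z=2^L\theta^{z+1}$. Choose $K$ of these fibers over pairwise orthogonal points of $\Gamma_1$. Apply the induction hypothesis in each, with the same $z$, and concatenate the sequences. ∎

### 3.2 Making the common part of two idempotents small

Fix $R\ge2$, $L\ge1$ and $0<\eta\le1/2$. For $A\subseteq[R]$, let $\Delta_A$ be the diagonal matrix with ones in the positions of $A$ and zeros elsewhere. Let $\sigma$ be the law of the tuple
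$$u=(u_1,\dots,u_L),\qquad u_\ell=\Lambda_\ell\Delta_{A_\ell}\Lambda_\ell^{-1}.$$
Here $\Lambda_\ell$ is uniform in $GL_R(\mathbb F_q)$, the set $A_\ell$ contains each element of $[R]$ with probability $(1-\eta)/2$, and all choices are independent.

**Lemma 3.5.** *There is an integer $J$ with $2^J\le\ln(2R)/\eta$ such that $J$ resampling steps, starting from $(u,u)$ with $u\sim\sigma$, lead to a random pair $(u,v)$ of the form*
$$u_\ell=\bar u_\ell+P_\ell,\qquad v_\ell=\bar v_\ell+P_\ell\qquad(1\le\ell\le L). \tag{4}$$
*Here $\bar u_\ell,\bar v_\ell,P_\ell$ are pairwise orthogonal idempotents, and different coordinates $\ell$ are independent. Put $Z_\ell=I-\bar u_\ell-\bar v_\ell$ and $j_\ell=\operatorname{rank}P_\ell$, and call $(\bar u_\ell,\bar v_\ell,j_\ell)_{\ell\le L}$ the type. Then:*

*(i) Given the type, $(P_1,\dots,P_L)$ is uniform in $\Gamma=\prod_\ell\mathcal I_{j_\ell}(Z_\ell)$.*

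*(ii) For an integer $h\ge1$, call a coordinate $\ell$ good if $j_\ell\le h$ and $\operatorname{rank}Z_\ell\ge\eta R/2$. Each coordinate fails to be good with probability at most $2^{-h}+e^{-\eta R/8}$.*

*Proof.* At every stage we will have $u_\ell=\Lambda_\ell\Delta_{A_\ell}\Lambda_\ell^{-1}$ and $v_\ell=\Lambda_\ell\Delta_{B_\ell}\Lambda_\ell^{-1}$, with the sets independent of the matrices $\Lambda_\ell$. The membership patterns in $(A_\ell,B_\ell)$ of the $RL$ elements will be independent and identically distributed. After $i$ steps, let $a_i$ be the probability that an element lies in both sets, and let $b_i$ be the probability that it lies in neither. Initially $A_\ell=B_\ell$, so $a_0=(1-\eta)/2$ and $b_0=(1+\eta)/2$.

Each step resamples over $W=(\Lambda_\ell,\,A_\ell\setminus B_\ell,\,B_\ell\setminus A_\ell)_{\ell\le L}$. Elements of the symmetric difference keep their pattern. Every other element joins each of the two new sets independently with probability $a_i/(a_i+b_i)$. The structure is thus preserved, and
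$$a_{i+1}=\frac{a_i^2}{a_i+b_i},\qquad b_{i+1}=\frac{b_i^2}{a_i+b_i}.$$
It follows that $b_i-a_i=\eta$ for all $i$, and that
$$a_i\le\frac{a_i}{b_i}=\left(\frac{1-\eta}{1+\eta}\right)^{2^i}\le e^{-2\eta2^i}.$$
Let $J$ be the least integer with $2^J\ge\ln(2R)/(2\eta)$. Then $a_J\le1/(2R)$.

Let $\bar u_\ell,\bar v_\ell,P_\ell$ be the conjugates by $\Lambda_\ell$ of $\Delta_{A_\ell\setminus B_\ell}$, $\Delta_{B_\ell\setminus A_\ell}$, $\Delta_{A_\ell\cap B_\ell}$. Their joint law is invariant under simultaneous conjugation. The stabilizer of $(\bar u_\ell,\bar v_\ell)$ acts transitively on $\mathcal I_{j_\ell}(Z_\ell)$, and (i) follows.

For (ii), we have $\Pr[j_\ell\ge h]\le(Ra_J)^h\le2^{-h}$. The rank of $Z_\ell$ is binomial with mean at least $\eta R$, and Chernoff's inequality gives the other term. ∎

For a fixed type, (4) associates a pair with every point of $\Gamma$. We will use the following fact repeatedly.

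**Observation 3.6.** *Let $(u,v)$ and $(u',v')$ be the pairs associated with $P,P'\in\Gamma$. If $P_\ell$ and $P'_\ell$ are orthogonal, then $u_\ell$ is orthogonal to $v'_\ell$, and $u'_\ell$ is orthogonal to $v_\ell$.*

## 4 The possible behaviors of $\beta_t$

### 4.1 Proof of Theorem 1.1

Let $R\ge24$, let $q$ be a power of 2, and let $Q$ be a power of $q$. Let $\Phi$ be the set of $4\times4$ idempotents of rank one over $\mathbb F_Q$. Apply Corollary 3.3(ii) with $L=j_1=1$ and $d=K=2$. It shows that a subset of $\Phi$ with no two orthogonal members has density at most $8/\sqrt Q$.

Let $U_L$ consist of all tuples $u=(u_0,u_1,\dots,u_L)$ in which $u_0\in\Phi$ and $u_1,\dots,u_L$ are $R\times R$ idempotents over $\mathbb F_q$. Two tuples conflict if they are orthogonal in at least one of the $L+1$ coordinates. The matrices
$$\Pi_u=u_0\otimes u_1\otimes\cdots\otimes u_L$$
are idempotents of order $4R^L$ over $\mathbb F_Q$, and $\Pi_u\Pi_v=0$ whenever $u\perp v$. In particular, $u$ does not conflict with itself if $\Pi_u\ne0$. Define
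$$V_L=\{u\in U_L:\operatorname{rank}\Pi_u\ge(R/8)^L\},\qquad G_L=G(V_L).$$

Choose $u_0$ uniformly, and independently choose $(u_1,\dots,u_L)\sim\sigma$ with $\eta=1/2$. By Chebyshev's inequality, each $u_\ell$ with $\ell\ge1$ has rank at least $R/8$ with probability at least $1/2$. So $u\in V_L$ with probability at least $2^{-L}$. Let $\sigma_L$ be the law of $u$ conditioned on this event.

**Proposition 4.1.** *For every $0<\gamma\le1/2$ there are $R$, $q$ and $C_0$, with $R^\gamma\ge8$, such that the following holds for all $L\ge1$ and all powers $Q\ge2^{C_0L}$ of $q$. Put $k=R^{(1-\gamma)L}$ and let $t\le k$. If $Y$ is a function of the $t$-bit blocks of $G_L$ with at most $2^k$ values, then*
$$\mathbb E_{u\sim\sigma_L}\,I(X_u;Y\mid X_{\mathcal N(u)})\le R^{-2L}.$$

*Proof.* Set
$$\kappa=R^{-8\ln(2R)},\qquad h=\lceil\ln^3R\rceil,\qquad K=\lfloor R/(8h)\rfloor,\qquad\xi=2^{-h}+e^{-R/16}.$$
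Choose $R$ so large that
$$R^\gamma\ge8,\qquad2\xi^{\gamma/3}<\kappa,\qquad K^{1-2\gamma/3}\ge R^{1-\gamma}.$$
Then choose $q$ so large that $\theta=6\sqrt{K/q}$ satisfies $\theta^{\gamma/3}<\kappa/16$. Put $\mu=\kappa^L/4$ and $M=q^{R^2L}$. Finally choose $C_0$, independent of $L$, so that $Q\ge2^{C_0L}$ implies $8/\sqrt Q\le\mu^3/(8M)$.

Suppose that the conclusion fails, and regard $Y$ as a function of the blocks of $U_L$. Under the unconditioned law of $u$ we have $\mathbb E\,w(u,u)\ge R^{-3L}$. As $2k\le R^L$, this gives $\mathbb E\,w(u,u)/(2k)\ge R^{-4L}$.

Perform the resampling steps of Lemma 3.5, adding $u_0$ to $W$ in each step. Then $v_0=u_0$ throughout, and this coordinate stays uniform and independent of the rest. Since $2^J\le2\ln(2R)$, Lemma 2.1 shows that the final pair satisfies
$$\mathbb E\,w(u,v)\ge2k\kappa^L. \tag{5}$$

Call a type *exceptional* if more than $\gamma L/3$ of its coordinates are not good. This has probability at most $2^L\xi^{\gamma L/3}<\kappa^L$. Fix a type that is not exceptional, and let $\nu$ be the conditional law of the final pair. It is parametrized by a uniform point $(u_0,P)\in\Phi\times\Gamma$. We verify the hypotheses of Proposition 2.2 for $\nu$, with $m=\lceil k\rceil$.

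For $P\in\Gamma$, let $\mathcal B_P$ be the law of the pair when $P$ is fixed and $u_0$ is uniform. Two of its pairs clash whenever their coordinates in $\Phi$ are orthogonal. Hence $\mathcal B_P$ is an $(8/\sqrt Q)$-box. By Observation 3.6, the boxes $\mathcal B_P$ and $\mathcal B_{P'}$ clash if $P$ and $P'$ are orthogonal in some coordinate. Let $\mathcal F$ consist of all sequences of $m$ pairwise clashing boxes of this form. Since $|\Gamma|\le M$, we have $|\mathcal F|\le M^m$.

To check $(*)$, let $g$ take values in $[-1,1]$ and satisfy $\mathbb E_\nu\, g\ge\mu$. The set
$$S=\{P\in\Gamma:\mathbb E_{\mathcal B_P}\,g\ge\mu/2\}$$
has density at least $\mu/2$. Fix the coordinates that are not good, so that the corresponding fiber of $S$ still has density at least $\mu/2$. At least $(1-\gamma/3)L$ coordinates remain.

In each remaining coordinate, $j_\ell\le h$ and $\operatorname{rank}Z_\ell\ge R/4\ge2hK$. So Corollary 3.3(ii), applied to that coordinate alone with $d=2h$, gives the hypothesis of Lemma 3.4. With $z=\lfloor\gamma L/3\rfloor$ we have
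$$2^L\theta^{z+1}\le(2\theta^{\gamma/3})^L<(\kappa/8)^L\le\mu/2 .$$
Lemma 3.4 therefore gives a sequence of at least $K^{(1-2\gamma/3)L}\ge k$ elements of $S$ whose boxes pairwise clash. This proves $(*)$.

By Proposition 2.2, $\mathbb E_\nu\, w\le4t\mu=t\kappa^L$. Averaging over the types, and using $w\le t$ for the exceptional ones, we obtain $\mathbb E\,w(u,v)<2t\kappa^L$. As $t\le k$, this contradicts (5). ∎

*Proof of Theorem 1.1.* Choose $\gamma\le1/2$ with $1/(1-\gamma)<1+\varepsilon$, and take $R,q,C_0$ from Proposition 4.1. Let $L$ be least with $R^{(1-\gamma)L}\ge2N$, and let $Q$ be the least power of $q$ that is at least $2^{C_0L}$. Then $L$ and $\log Q$ are $O(\log N)$. The graph $G=G_L$ has at most $q^{R^2L}Q^{16}\le N^C$ vertices, where $C$ depends only on $\varepsilon$.

Every $\Pi_u$ with $u\in V_L$ has rank at least $(R/8)^L\ge R^{(1-\gamma)L}\ge N$. By Lemma 3.1, for large $N$,
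$$\beta_N(G)\le4R^L\log Q=O(N^{1/(1-\gamma)}\log N)\le N^{1+\varepsilon}.$$
Proposition 4.1 with $t=1$ gives the assertion about information, since $R^{-2L}\le N^{-2}$. It also gives $\beta_1(G)>2N$, because a code provides each receiver with one full bit. By (1), $\beta^*(G)\ge N$. ∎

### 4.2 Proof of Theorem 1.2

We build one factor for each of a bounded number of block lengths, and combine the factors so that the sender may use a code for any one of them. The main point is to show that the sender cannot do much better.

Monotonicity and subadditivity give $f\le N^2$ and
$$f(t)\le2(t/t')f(t')\qquad\text{for }t'\le t. \tag{6}$$
Let $\gamma=\min(\varepsilon/6,1/2)$, and take $R,q,C_0$ from Proposition 4.1. Put $b=\lceil1/\gamma\rceil$ and $t_i=\lceil N^{i/b}\rceil$ for $0\le i\le b$. Let $L_i$ be the least integer with
$$R^{(1-\gamma)L_i}\ge8Rf(t_i).$$
The $L_i$ are nondecreasing, and $R^{L_i}=O(N^{4\gamma}f(t_i))$. Implicit constants here depend only on $\varepsilon$. Use the same $Q$ for all $i$, namely the least power of $q$ that is at least $2^{C_0L_b}$. Define
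$$F_i=\{u\in U_{L_i}:\operatorname{rank}\Pi_u\ge t_i\}.$$
The graph $G$ has vertex set $F_0\times\dots\times F_b$. Two vertices conflict, that is, are distinct and non-adjacent, if they conflict in every factor. The number of vertices is $N^{O(1)}$.

Fix $t\le N$, and let $i$ be least with $t\le t_i$. Then $t_i\le2N^\gamma t$.

*The upper bound.* Assign to each vertex the matrix $\Pi_u$ of its component $u\in F_i$. By Lemma 3.1 and (6), for large $N$,
$$\beta_t(G)\le4R^{L_i}\log Q=O(N^{5\gamma}\log N)f(t)\le N^\varepsilon f(t).$$

*The lower bound.* Put $L=L_i$, and note that
$$t\le f(t)\le R^{(1-\gamma)L}\le R^L/8 .$$

For $i'\ge i$, append $L_{i'}-L$ identity matrices to each tuple in $V_L$. This preserves both conflicts and non-conflicts, and the resulting rank is at least $(R/8)^{L_{i'}}\ge t_{i'}$. So $F_{i'}$ contains a copy of $V_L$. If $i=0$, it follows that $G_L$ is an induced subgraph of $G$, and Proposition 4.1 gives $\beta_t(G)>f(t)$. Assume from now on that $i\ge1$.

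For $i'<i$, let $a$ be the largest integer with $R^a\le R^{L_{i'}}/t_{i'}$. Consider the tuples with a fixed $u_0$, with matrices of the form $\Delta_{\{j\}}$ in coordinates $1,\dots,a$, and with the identity in the other coordinates. These are $R^a$ pairwise conflicting members of $F_{i'}$. By (6),
$$R^a\ge\frac{8f(t_{i'})}{t_{i'}}\ge\frac{4f(t)}t .$$

Let $m=\lceil4f(t)/t\rceil$. Use $m$ pairwise conflicting elements in each of the first $i$ factors, and the copies of $V_L$ in the others. This gives an induced subgraph of $G$ on $[m]\times V_L$, in which $(c,u)$ and $(c',u')$ conflict exactly when $c\ne c'$ and $u\perp u'$.

Suppose that $\beta_t(G)\le f(t)$. Fixing the other blocks gives a code $Y$ of length at most $f(t)$ for this subgraph. Take $c$ uniform in $[m]$ and, independently, $u\sim\sigma_L$. Resample the pair $((c,u),(c,u))$ over $W=u$. By Lemma 2.1, for independent uniform $c,c'$,
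$$\mathbb E\,w\big((c,u),(c',u)\big)\ge\frac{t^2}{2f(t)} .$$
The case $c=c'$ contributes $t/m\le t^2/(4f(t))$. Hence there are fixed $c\ne c'$ with
$$\mathbb E_{u\sim\sigma_L}\,w\big((c,u),(c',u)\big)\ge\frac{t^2}{4f(t)}>R^{-2L}. \tag{7}$$

By (2), the quantity being averaged can only increase if we condition in addition on all blocks outside $\{c'\}\times V_L$. Inside $\{c'\}\times V_L$, it is conditioned exactly on the blocks in $\{c'\}\times\mathcal N(u)$, where the neighborhood is taken in $G_L$. Fix the outside blocks to values for which the average over $u$ is largest. Then $Y$ becomes a function of the blocks of $G_L$ with at most $2^{f(t)}$ values, and by (7) it violates Proposition 4.1. Thus $\beta_t(G)>f(t)$. ∎

### 4.3 Proof of Theorem 1.3

To bring the rate down to nearly 2, we replace the tensor product by a majority. Let $s$ be large, and set
$$L=s^4,\qquad\eta=s^{-3},\qquad R=32s^{12},\qquad h=2s^5,\qquad q=2^{7s^5},\qquad\mu=2^{-s^5}.$$
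Let $U$ be the set of all $L$-tuples of $R\times R$ idempotents over $\mathbb F_q$, so that $|U|\le q^{R^2L}=2^{O(s^{33})}$. Two tuples now conflict if they are orthogonal in all but at most $s-1$ coordinates.

For $u\in U$ and $S\subseteq[L]$, put $u_\ell^S=u_\ell$ if $\ell\in S$, and $u_\ell^S=I-u_\ell$ otherwise. Define
$$\Pi_u=\sum_{|S|\ge(L+s)/2}u_1^S\otimes\cdots\otimes u_L^S .$$
The summands are pairwise orthogonal idempotents, so $\Pi_u$ is an idempotent of order $R^L$. Any two sets in the range of summation share at least $s$ elements. Hence $\Pi_u\Pi_v=0$ whenever $u\perp v$.

For $u\sim\sigma$, the ranks of the $u_\ell$ are independent and have mean $(1-\eta)R/2$. Therefore
$$\frac{\mathbb E\operatorname{rank}\Pi_u}{R^L}=\Pr\left[\operatorname{Bin}\Big(L,\frac{1-\eta}2\Big)\ge\frac{L+s}2\right].$$
The threshold exceeds the mean by $s$, and the standard deviation is $\Theta(s^2)$. By the Berry–Esseen theorem, this probability is at least $\frac12-\frac cs$ for an absolute constant $c$. Let
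$$V=\Big\{u\in U:\operatorname{rank}\Pi_u\ge\Big(\frac12-\frac{c+1}s\Big)R^L\Big\},\qquad G=G(V).$$
No member of $V$ conflicts with itself, since $\Pi_u\ne0$. As the rank never exceeds $R^L$, we have $\sigma(V)\ge1/s$. Lemma 3.1 gives $\beta(G)\le2+O(1/s)$.

Suppose that $G$ has a code for one-bit blocks of length at most $k=2^{s+1}$. Then
$$\frac{\mathbb E_{u\sim\sigma}\,w(u,u)}{2k}\ge\frac1{2ks}\ge2^{-2s}.$$
Lemmas 2.1 and 3.5, with $2^J\le s^3\ln(2R)\le s^4/2$, show that the final pair satisfies
$$\mathbb E\,w(u,v)\ge2k\mu. \tag{8}$$

The probability that some coordinate is not good is at most $L(2^{-h}+e^{-4s^9})\le\mu$. Fix a type all of whose coordinates are good. Let $\nu$ be the conditional law of the final pair, which we identify with the uniform law on $\Gamma$.

Let $K$ be a power of 2 with $L\le K<2L$, and put $d=4h$. Then $Kd\le\eta R/2\le\operatorname{rank}Z_\ell$ for every $\ell$. A *frame* is a choice, for each $\ell$, of pairwise orthogonal idempotents $E_{\ell,a}\in\mathcal I_d(Z_\ell)$ indexed by $a\in\mathbb F_K$. Fix distinct $\alpha_1,\dots,\alpha_L\in\mathbb F_K$. Given a frame and a polynomial $p$ over $\mathbb F_K$ of degree less than $s$, let $\mathcal B_p$ be the uniform law on
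$$\prod_{\ell=1}^L\mathcal I_{j_\ell}\big(E_{\ell,\,p(\alpha_\ell)}\big).$$

Two distinct such polynomials agree in at most $s-1$ points. By Observation 3.6, the $K^s$ distributions $\mathcal B_p$ of one frame therefore pairwise clash. Next, apply Corollary 3.3(ii) to the displayed product, looking for two elements and using subspaces of dimension $2h$. Together with Observation 3.6, it shows that each $\mathcal B_p$ is a $\delta$-box, where
$$\delta=8\sqrt{L/q}\le\mu^3/64 .$$

Let $m=K^s/2\ge k$. Let $\mathcal F$ contain one sequence for every frame and every set of $m$ of its boxes. There are at most $q^{R^2LK}=2^{s^{O(1)}}\le2^m$ frames, so $|\mathcal F|\le2^m2^{2m}=8^m$.

To check $(*)$, let $g$ take values in $[-1,1]$ and satisfy $\mathbb E_\nu\, g\ge\mu$. Choose a frame uniformly at random. For each fixed $p$, the idempotents $E_{\ell,p(\alpha_\ell)}$ are independent and uniform. By Corollary 3.3(i) and Chebyshev's inequality,
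$$\Pr\big[\mathbb E_{\mathcal B_p}\,g<\mu/2\big]\le\frac{128L}{q\mu^2}\le\frac12 .$$
Hence some frame has at least $m$ boxes on which the average of $g$ is at least $\mu/2$.

Proposition 2.2, with $M=8$, now gives $\mathbb E_\nu\, w\le4\mu$. Averaging over all types yields $\mathbb E\,w(u,v)\le5\mu$, which contradicts (8). So $\beta_1(G)>2^{s+1}$, and (1) gives $\beta^*(G)\ge2^s$. ∎

**Remark 4.2.** Any graph with $\beta\le2+O(1/s)$ and $\beta_1\ge2^s$ has $2^{\Omega(s^2)}$ vertices. To see this, recall from [5] that the complement of a cycle of length $2j+1$ has broadcast rate $2+1/j$. So if $\beta(G)<2+1/r$, then $\overline G$ has no odd cycle of length at most $2r+1$, and its balls of radius $r$ are bipartite.

We now use ball growing (compare [11]). Around any vertex, some ball of radius less than $r$ grows by a factor of at most $n^{1/r}$ in the next step. Keep this ball, delete its outer boundary, and continue in the rest of the graph. This produces an induced bipartite subgraph on at least an $n^{-1/r}$ fraction of the vertices. Repeating the process colors $\overline G$ with $O(n^{1/r}\log n)$ colors. Broadcasting the parity of each color class gives $\beta_1(G)=O(n^{1/r}\log n)$. The claim follows by taking $r=\Omega(s)$.

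## 5 Conclusions and open problems

- We have shown that long blocks can reduce the cost per bit by a polynomial factor, in undirected graphs and against all non-linear codes. Up to a factor $N^\varepsilon$, every behavior of $\beta_t$ on $1\le t\le N$ that starts at no more than $N$ and obeys the three elementary restrictions occurs in a graph of size polynomial in $N$.

- The exponent $C$ in Theorem 1.1 depends on $\varepsilon$, and Theorem 1.3 falls short of a polynomial gap. We do not know whether a bounded broadcast rate is compatible with $\beta_1\ge n^{\Omega(1)}$. The obstacle in our proof is that every resampling step squares the loss, and a smaller rate requires more steps.

- The exponent that we obtain for $\beta_1/\beta$ is very small. Can this ratio be as large as $n^{1-o(1)}$?

- Our polynomial gaps hold for block lengths up to a small power of the number of vertices. It would be interesting to decide whether $\beta_t/t\ge n^{\Omega(1)}\beta$ can persist up to block lengths that are superpolynomial in $n$.

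## References

[1] N. Alon, A. Hassidim, E. Lubetzky, U. Stav and A. Weinstein, Broadcasting with side information, *Proc. 49th FOCS* (2008); arXiv:0806.3246.

[2] N. Alon, A. Moitra and B. Sudakov, Nearly complete graphs decomposable into large induced matchings and their applications, *J. Eur. Math. Soc.* 15 (2013).

[3] Z. Bar-Yossef, Y. Birk, T. S. Jayram and T. Kol, Index coding with side information, *Proc. 47th FOCS* (2006).

[4] Y. Birk and T. Kol, Coding on demand by an informed source (ISCOD) for efficient broadcast of different supplemental data to caching clients, *IEEE Trans. Inform. Theory* 52 (2006).

[5] A. Blasiak, R. Kleinberg and E. Lubetzky, Index coding via linear programming, arXiv:1004.1379.

[6] A. Blasiak, R. Kleinberg and E. Lubetzky, Lexicographic products and the power of non-linear network coding, *Proc. 52nd FOCS* (2011); arXiv:1108.2489.

[7] B. Bukh and C. Cox, On a fractional version of Haemers' bound, *IEEE Trans. Inform. Theory* 65 (2019).

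[8] A. Golovnev, O. Regev and O. Weinstein, The minrank of random graphs, *IEEE Trans. Inform. Theory* 64 (2018).

[9] I. Haviv, Topological bounds on the dimension of orthogonal representations of graphs, *European J. Combin.* 81 (2019); arXiv:1811.11488.

[10] R. Impagliazzo, V. Kabanets and A. Wigderson, New direct-product testers and 2-query PCPs, *SIAM J. Comput.* 41 (2012).

[11] H. A. Kierstead, E. Szemerédi and W. T. Trotter, On coloring graphs with locally small chromatic number, *Combinatorica* 4 (1984).

[12] M. Langberg and A. Sprintson, On the hardness of approximating the network coding capacity, *IEEE Trans. Inform. Theory* 57 (2011).

[13] A. Rasala Lehman and E. Lehman, Network coding: does the model need tuning?, *Proc. 16th SODA* (2005).

[14] E. Lubetzky and U. Stav, Non-linear index coding outperforming the linear optimum, *Proc. 48th FOCS* (2007); arXiv:0806.1919.

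[15] L. Mančinska and D. E. Roberson, Quantum homomorphisms, *J. Combin. Theory Ser. B* 118 (2016).

[16] Undecidability of bag query containment and unconditional linear information inequalities, arXiv:2612.24918 (2026), Appendix A.
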